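# Statistical ALC over Known Populations: A Dichotomy for One Bound and β₂P-Completeness with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of Statistical $\mathcal{ALC}$ when its conditionals count the individuals listed in the data. Call a bound of a conditional *proper* if it lies strictly between 0 and 1. For every fixed knowledge base with at most one proper bound, consistency is in P or NP-complete under Turing reductions. For every list of intervals with at least two proper bounds, we construct a knowledge base with exactly these intervals whose consistency problem is complete for $\beta_2\mathrm P$, that is, for polynomial time with $O(\log^2 n)$ nondeterministic bits. If $\mathrm P\ne\beta_2\mathrm P$ and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$, this determines exactly which lists of intervals preserve the complexity dichotomy of classical $\mathcal{ALC}$. We obtain the same completeness result for a finite-template constraint satisfaction problem with one balance equation, and for non-entailment from an open minded $\mathcal{EL}$ knowledge base with a fixed data signature.

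## 1 Introduction

Statistical statements describe how often a property occurs in a population [11]. Peñaloza and Potyka [18] introduced Statistical $\mathcal{ALC}$ to combine such statements with terminological knowledge. Its conditionals $(C\mid D)[\ell,u]$ place the share of $C$'s among the $D$'s between $\ell$ and $u$. They asked for a fuller account of the complexity of this logic and its fragments. The worst case is now understood: satisfiability is in ExpTime [2], and it is ExpTime-hard already for Statistical $\mathcal{EL}$ [3].

These results treat the knowledge base as the input. In applications, it is usually fixed while the data varies, and we want to know the complexity of each individual knowledge base. For classical $\mathcal{ALC}$, consistency with a fixed TBox is a constraint satisfaction problem (CSP) with a finite template [4,16]. It is therefore in P or NP-complete [6,19]. We ask how much statistical knowledge can be added before this dichotomy breaks down.

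We consider a *known population*. The data lists the individuals that the statistics describe, such as the patients of a hospital, and gives partial information about them. The TBox keeps its open-world meaning. If the conditionals also count arbitrarily many unnamed individuals, these can compensate for any imbalance in the data, and the problem is again an ordinary CSP (Section 3).

The answer depends only on the number of *proper* bounds, those other than 0 and 1. With at most one proper bound, the dichotomy holds for every TBox, with hardness under Turing reductions. With two or more, whatever their values, some knowledge base has a $\beta_2\mathrm P$-complete consistency problem. Both statements are unconditional. Such a problem is neither in P nor NP-hard, provided that $\mathrm P\ne\beta_2\mathrm P$ and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Under these assumptions, the single statement "between 40% and 60% of the $B$'s are $A$'s" is enough to destroy the dichotomy.

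The idea is to let the data define a closure operator. Any sufficiently long chain of closed sets contains several gaps of similar size, and two proper bounds can detect this. Our knowledge base is consistent with the data whenever such gaps occur. Otherwise all chains have logarithmic length, so every closed set can be described with $O(\log^2 n)$ bits. The subspaces of a finite vector space have no gaps of similar size, yet describing one requires $\Theta(\log^2 n)$ bits. This yields the matching lower bound.

Section 2 defines the reasoning problem, and Section 3 proves the dichotomy. Section 4 shows how conditionals compare gaps, and Section 5 uses this to prove the main theorem. Section 6 transfers it to open minded $\mathcal{EL}$ knowledge bases.

## 2 Statistical ALC over Known Populations

Concepts of $\mathcal{ALC}$ are formed from $\top$ and concept names with $\neg$, $\sqcap$ and $\exists r$, where $r$ is a role name. Concepts of $\mathcal{EL}$ do not use $\neg$. We use the standard semantics over finite interpretations. A *TBox* is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$.

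**Definition 1 (KB, Proper Bounds).** A *conditional* has the form $(C\mid D)[\ell,u]$, with concepts $C,D$ and rationals $0\le\ell\le u\le1$. A *knowledge base* (KB) $\mathcal K=(\mathcal T,\mathcal C)$ consists of a TBox and a finite list of conditionals. A bound is *proper* if it is neither 0 nor 1. We count occurrences, so $[\frac12,\frac12]$ has two proper bounds.

**Definition 2 (Population, Model).** A *population* $\mathcal A$ is a finite non-empty set $\Delta$ of individuals together with assertions $N(a)$ and $r(a,b)$, where $a,b\in\Delta$, $N$ is a concept name and $r$ is a role name. For an interpretation $\mathcal I$ whose domain contains $\Delta$, let $[C]=|C^{\mathcal I}\cap\Delta|$. We call $\mathcal I$ a *model* of $\mathcal K$ and $\mathcal A$ if it satisfies the assertions and the TBox, and
$$\ell\cdot[D]\le[C\sqcap D]\le u\cdot[D]$$
for every conditional $(C\mid D)[\ell,u]$ of $\mathcal K$.

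As in [18], a conditional holds when $[D]=0$. We always write $n=|\Delta|$.

**Example 3.** Let $\mathcal K$ consist of $\exists\mathsf{contact}.\mathsf{Infected}\sqsubseteq\mathsf{Exposed}$ and the conditionals $(\mathsf{Infected}\mid\top)[0.1,0.2]$ and $(\mathsf{Exposed}\mid\top)[0,0.3]$. A population of 100 people without recorded contacts has a model. If any two of them are recorded as being in contact, there is no model.

A *data signature* $\Sigma$ is a set of names that may occur in assertions. It may be the set of all names. We fix $\mathcal K$ and $\Sigma$ and study the following problem.

**Consistency Problem $\mathrm{Cons}(\mathcal K,\Sigma)$:** Given a population $\mathcal A$ over $\Sigma$, decide whether $\mathcal K$ and $\mathcal A$ have a model.

Assertions about names that do not occur in $\mathcal K$ are irrelevant, and we discard them.

A language is in $\beta_2\mathrm P$ if it has a polynomial-time verifier whose witnesses for an input $x$ have $O(\log^2|x|)$ bits [9,12]. Completeness for this class refers to polynomial-time many-one reductions. When we conclude that a dichotomy fails, we assume

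$$\mathrm P\ne\beta_2\mathrm P\quad\text{and}\quad\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)}).\tag{H}$$

Under (H), a $\beta_2\mathrm P$-complete problem is not in P. Since its witnesses can be enumerated in time $n^{O(\log n)}$, it is not NP-hard either, even under Turing reductions. If the first part of (H) failed, padding would let us decide satisfiability of circuits with $m$ inputs and size $s$ in time $2^{O(\sqrt m)}s^{O(1)}$.

## 3 Reasoning with One Proper Bound

We first recall the translation into constraint satisfaction [4,16]. The *type* of a domain element is the set of subconcepts of $\mathcal K$ that it satisfies. Let $\Theta$ be the set of types realized in finite models of $\mathcal T$. We define a structure $\mathcal H$ on $\Theta$. A concept name holds at the types containing it. A role $r$ holds at $(\theta,\theta')$ iff $C\in\theta'$ implies $\exists r.C\in\theta$ for every subconcept $\exists r.C$ of $\mathcal K$.

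**Lemma 4.** *A map $f:\Delta\to\Theta$ gives the types of the individuals in some finite model of $\mathcal T$ and the assertions of $\mathcal A$ iff it is a homomorphism from $\mathcal A$ to $\mathcal H$.*

*Proof.* The types in a model form a homomorphism by the definition of $\mathcal H$. Conversely, choose for each $a\in\Delta$ a separate finite model of $\mathcal T$ in which $a$ has type $f(a)$. Take the disjoint union and add the asserted role edges. By induction on concepts, no element changes its type: if a new $r$-edge leads from $a$ to $b$ and $C\in f(b)$, then $\exists r.C\in f(a)$ already. ∎

Suppose for a moment that conditionals count the entire domain. They are then preserved by disjoint unions and by adding edges that change no type. The same proof therefore applies to the types realized in models of the whole KB, and consistency becomes a finite-template CSP. Over a known population, the counts remain as an additional constraint.

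We use the dichotomy for valued CSPs, which follows from [13,14] and [6,19]. It states that, for every finite set $\Gamma$ of functions with arguments in a fixed finite domain and values in $\mathbb Q\cup\{\infty\}$, minimizing a given sum of functions from $\Gamma$ applied to variables is either possible in polynomial time or NP-hard.

**Theorem 5.** *If $\mathcal K$ has at most one proper bound, then for every $\Sigma$, the problem $\mathrm{Cons}(\mathcal K,\Sigma)$ is in P or NP-complete under polynomial-time Turing reductions.*

*Proof.* Membership in NP follows from Lemma 4. Restrict $\mathcal H$ to the relations in $\Sigma$. Conditionals with interval $[0,1]$ are vacuous. Those with interval $[0,0]$ or $[1,1]$ forbid certain types for the individuals, and we delete these types from $\mathcal H$.

At most one conditional remains. It is a single homogeneous linear inequality in the counts, so it can be written as
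$$\sum_{a\in\Delta}w(f(a))\le0$$
for an integer-valued function $w$ on types. If none remains, put $w=0$. Let $\operatorname{opt}(\mathcal A)$ be the minimum of this sum over all homomorphisms $f$, or $\infty$ if there is none. We must decide whether $\operatorname{opt}(\mathcal A)\le0$.

If $w\ge0$, this is the CSP of the substructure on the types of weight 0. If no population has a finite positive optimum, it is the CSP of $\mathcal H$. In both cases the claim follows from [6,19].

Otherwise, a single individual without assertions has optimum $-\alpha<0$, and some population has a finite optimum $\gamma>0$. Let $\Gamma$ consist of $w$ and the relations of $\mathcal H$, viewed as $\{0,\infty\}$-valued functions. Our problem is a special case of the valued CSP of $\Gamma$. It remains to give a reduction in the other direction.

An instance of the valued CSP is a population $\mathcal A$ with unary-coded multiplicities $m_a\ge0$. Its value is $v=\min_f\sum_a m_aw(f(a))$. Let $W=\max|w|$. It suffices to decide $v\le\tau$ for integers $\tau$ with $|\tau|\le W\sum_a m_a$.

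Put $K=2Wn+\alpha\gamma$. Form $\mathcal A'$ by replacing each $a$ with $Km_a+1$ copies and repeating every assertion for all copies of its arguments. Every homomorphism from $\mathcal A$ extends to the copies. Conversely, given a homomorphism from $\mathcal A'$, choosing a cheapest copy of each individual gives one from $\mathcal A$. Hence
$$\operatorname{opt}(\mathcal A')=\min_f\sum_a(Km_a+1)\,w(f(a)).$$
This is infinite if $v$ is, and otherwise differs from $Kv$ by at most $Wn$.

Choose a multiple $\sigma$ of $\alpha\gamma$ with
$$-K\tau-Wn-\alpha\gamma<\sigma\le-K\tau-Wn.$$
Optima add under disjoint union. We can thus shift the optimum of $\mathcal A'$ by $\sigma$, using polynomially many copies of one of the two fixed populations above. If $v\le\tau$, the new optimum is at most $K\tau+Wn+\sigma\le0$. If $v\ge\tau+1$, it is at least $K\tau+K-Wn+\sigma>0$. ∎

## 4 Comparing Gaps with Two Proper Bounds

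In this section and the next, $A_1,B_1,A_2,B_2$ are concept names, and $\mathcal C$ has one of two forms:

- **(I)** one conditional $(A_1\mid B_1)[\ell,u]$ with $0<\ell\le u<1$;
- **(II)** two conditionals $(A_1\mid B_1)[\ell_1,1]$ and $(A_2\mid B_2)[\ell_2,1]$ with $0<\ell_2\le\ell_1<1$.

For conditional $c$, an element is *positive* if it is in $A_c\sqcap B_c$, *negative* if it is in $\neg A_c\sqcap B_c$, and *uncounted* if it is outside $B_c$. A *colour* selects one of these options for each conditional. The *blank* colour is uncounted for all of them.

We want $\mathcal C$ to recognize several disjoint sets of similar size. Empty sets must not qualify, although they satisfy every conditional. To exclude them we add special elements, called units. The data controls the number of units, so the construction has to tolerate arbitrarily many.

**Definition 6 (Test).** A *test* has finite non-empty sets of *unit sorts*, *ordinary sorts* and *modes*, and a number $q\ge1$.

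A *configuration* is a finite set divided into *units* and possibly empty *gaps* $G_1,\dots,G_q$. Each unit has a unit sort, and each element of a gap has an ordinary sort.

Each mode prescribes the colours allowed for an element, depending only on its sort and on the index of its gap, if any. The test *accepts* a configuration if, in some mode, an allowed colouring satisfies $\mathcal C$.

We need to separate two kinds of configurations.

- A configuration is *$L$-balanced* if, for some integer $m\ge L$, all gaps have size between $m$ and $5m/4$, and one sort is a most frequent sort in every gap. The units are arbitrary.
- A configuration is *$Q$-skewed* if it has exactly one unit of each unit sort, all ordinary sorts are equally frequent within each gap, and either all gaps are empty or one gap is at least $Q$ times as large as the rest of the configuration.

**Lemma 7.** *For $\mathcal C$ of form (I) or (II), there are positive integers $L,Q$ and a test that accepts every $L$-balanced configuration and no $Q$-skewed configuration.*

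*Proof.* **Form (I).** Write $\ell=p/q$ with integers $0<p<q$. We use $q$ gaps, one unit sort, two ordinary sorts and two modes. In mode $j\in\{1,2\}$, each unit may be positive or negative. The elements of $G_1,\dots,G_p$ are positive and those of the other gaps are negative, except that elements of sort $j$ may instead be uncounted. Take $L=4q$ and $Q>2/\min(\ell,1-u)$.

Consider an $L$-balanced configuration, and let $j$ be the common most frequent sort. Write the number of units as $qz+z'$ with $0\le z'<q$. Make $pz$ units positive and the others negative. Leave elements of sort $j$ uncounted so that $G_q$ has exactly $m-z'$ counted elements and every other gap has exactly $m$. This needs at most $m/4+q\le m/2$ such elements per gap, and they are available. There are now $p(m+z)$ positive and $(q-p)(m+z)$ negative elements, so the proportion is $\ell$.

Now consider a $Q$-skewed configuration. If all gaps are empty, only one element is counted, and the proportion is 0 or 1. Otherwise let $g$ be the size of the large gap. At least $g/2$ of its elements are counted, all with the same sign. At most $g/Q$ elements have the opposite sign. Their share is at most $2/Q<\min(\ell,1-u)$, so the conditional fails.

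**Form (II).** Put $\kappa_c=\ell_c/(1-\ell_c)$. Conditional $c$ holds iff $P_c\ge\kappa_cN_c$, where $P_c$ and $N_c$ count its positive and negative elements. Let $y_c=\lceil\kappa_c\rceil-1$. Then $y_2\le y_1$ and
$$0\le y_c<\kappa_c\le y_c+1.$$
We use two gaps, $t=\lceil4\kappa_1\rceil$ ordinary sorts and unit sorts $U_0,\dots,U_{y_1}$. There is a *main mode* for each pair $(j_1,j_2)$ of ordinary sorts, with the following rules.

- A unit of sort $U_0$ is negative for one conditional of its choice and positive for the other.
- A unit of sort $U_a$ with $a\ge1$ is positive for conditional $c$ if $a\le y_c$, and uncounted for it otherwise.
- An element of $G_c$ is positive for conditional $3-c$. For conditional $c$, it is negative if it has sort $j_c$, and uncounted otherwise.

There is also an *extra mode* for each $1\le a\le y_1$. Here conditional 2 counts nothing and conditional 1 counts only units. Those of sort $U_a$ are negative, and all others are positive. Take $L\ge1+\kappa_1$ and $Q>t/\kappa_2$.

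Consider an $L$-balanced configuration with $z$ units of sort $U_0$. Suppose first that one of $U_1,\dots,U_{y_1}$ has at most $z/2$ units. Let $U_a$ be a least frequent of these sorts, with $z'$ units. In extra mode $a$,
$$P_1\ge z+(y_1-1)z'\ge(y_1+1)z'\ge\kappa_1N_1,$$
so the test accepts. Otherwise each of these sorts has at least $z/2$ units. Choose the main mode in which $j_c$ is a least frequent sort of $G_c$, and divide the $U_0$-units as evenly as possible between their two options. Then
$$P_c\ge\frac{y_cz}{2}+\frac{z-1}{2}+m,\qquad N_c\le\frac{z+1}{2}+\frac{2m}{t}.$$
It follows that $P_c-\kappa_cN_c\ge(m-1-\kappa_c)/2\ge0$ for both $c$.

Finally, consider a $Q$-skewed configuration. In an extra mode, $P_1=y_1<\kappa_1$ and $N_1=1$. In a main mode with empty gaps, the $U_0$-unit is negative for some $c$, and then $P_c=y_c<\kappa_c$ and $N_c=1$. In a main mode with a large gap $G_c$, we have $N_c\ge|G_c|/t$ and $P_c\le|G_c|/Q<\kappa_cN_c$. In every case a conditional fails. ∎

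## 5 Reasoning with Two Proper Bounds

Fix a test and constants $L,Q$ as in Lemma 7. Let the test have $q$ gaps, $t$ ordinary sorts and $\nu$ unit sorts. We use its sorts and its modes $M_1,M_2,\dots$ as concept names, and add a new mode $M_0$ and names $X_1,\dots,X_{2q},Y,O$. Write $U$ for the disjunction of the unit sorts, $G_i$ for $X_{2i}\sqcap\neg X_{2i-1}$, and $\mathsf{Blank}$ for the conjunction of the concepts $\neg B_c$. The TBox $\mathcal T$ has four parts.

**(T1) Sorts and modes.** Boolean GCIs require every element to have exactly one sort and exactly one mode. For every mode $M$, including $M_0$, we add $\exists\mathsf{link}.M\sqsubseteq M$.

**(T2) A chain of closed sets.** We add $X_i\sqsubseteq X_{i+1}$ for $i<2q$, and for all $i$,
$$\exists r.X_i\sqcap\exists s.X_i\sqsubseteq X_i,\qquad\exists\mathsf{eq}.X_i\sqsubseteq X_i,\qquad X_i\sqsubseteq\neg U.$$

**(T3) The test.** In each mode other than $M_0$, Boolean GCIs require units and elements of gaps to have a colour allowed by that mode, and all other elements to be blank.

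**(T4) A circuit.** We add
$$\exists\mathsf{pos}.X_1\sqsubseteq Y,\qquad\exists\mathsf{neg}.\neg X_1\sqsubseteq Y,\qquad\exists\mathsf{left}.Y\sqcap\exists\mathsf{right}.Y\sqsubseteq Y,$$
$$M_0\sqcap O\sqsubseteq\neg Y,\qquad M_0\sqsubseteq\mathsf{Blank}.$$

Let $\mathcal K=(\mathcal T,\mathcal C)$, and let $\Sigma$ consist of the roles, the sorts and $O$. We will remove the restriction to $\Sigma$ at the end.

Call a model *plain* if its domain is $\Delta$ and its role edges are exactly the asserted ones. Existential restrictions occur in $\mathcal T$ only as conjuncts on left-hand sides, and their fillers are literals. Thus every model yields a plain one by deleting elements and edges.

Call $C\subseteq\Delta$ *closed* if it contains every individual that has an asserted $\mathsf{eq}$-successor in $C$, or both an asserted $r$-successor and an asserted $s$-successor in $C$. The empty set is closed. Every set has a least closed superset, its *closure*, which can be computed in polynomial time. Put
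$$h=Lqt\,\bigl(1+\lfloor\log_{5/4}n\rfloor\bigr).$$

**Lemma 8.** *If a population over $\Sigma$ is consistent with $\mathcal K$, then it has a plain model in which each $X_i$ is the closure of at most $h$ individuals.*

*Proof.* Let $\mathcal I$ be a plain model. Each $X_i^{\mathcal I}$ is closed. Suppose that one of them, say $X$, is not the closure of at most $h$ individuals. Start with $C_0=\emptyset$. For $j=1,\dots,h$, choose $a_j\in X\setminus C_{j-1}$ and let $C_j$ be the closure of $\{a_1,\dots,a_j\}$. This gives
$$C_0\subsetneq C_1\subsetneq\dots\subsetneq C_h\subseteq X.$$
Keep the sorts of $\mathcal I$. By (T2), all elements of $X$ have ordinary sorts.

The $h/L$ differences $C_{jL}\setminus C_{(j-1)L}$ have sizes between $L$ and $n$. Classify each difference $D$ by $\lfloor\log_{5/4}|D|\rfloor$ and by one of its most frequent sorts. There are at most $h/(Lq)$ classes, so some class contains $q$ differences. Together with all the units, they form an $L$-balanced configuration, which the test accepts.

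Reinterpret $X_1,\dots,X_{2q}$ as the endpoints of these differences, in their order in the chain. Give every individual the accepting mode, use the accepting colouring, and make the remaining individuals blank. Finally, put $Y=\Delta$. Then (T1)–(T4) and $\mathcal C$ hold. No name in $\Sigma$ has changed, so the assertions hold as well. ∎

**Lemma 9.** *$\mathrm{Cons}(\mathcal K,\Sigma)$ is in $\beta_2\mathrm P$.*

*Proof.* Guess $2q$ sets of at most $h$ individuals, using $O(\log^2n)$ bits. Let $X_1,\dots,X_{2q}$ be their closures, and reject unless they are nested in this order. By Lemma 8, it suffices to decide in polynomial time whether these sets extend to a plain model.

We may take $O$ as asserted and $Y$ as the least set satisfying the first three GCIs of (T4). Indeed, the only other GCI mentioning these names is preserved when they shrink.

It remains to choose a sort, a mode and a colour for each individual. By (T1), the mode must be constant on each connected component of the undirected $\mathsf{link}$-graph. All other remaining GCIs and assertions constrain single individuals.

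For each component and each mode, compute the set of attainable contributions to the vector $([A_c\sqcap B_c],[B_c])_c$ by processing the individuals one at a time. Take the union over the modes. Then compute the attainable totals by processing the components one at a time. Every set involved has at most $(n+1)^4$ elements. Accept iff some total satisfies $\mathcal C$. ∎

For the lower bound, we construct populations on which the test never accepts, although there are many closed sets.

**Lemma 10.** *$\mathrm{Cons}(\mathcal K,\Sigma)$ is $\beta_2\mathrm P$-hard.*

*Proof.* Fix a language in $\beta_2\mathrm P$. From an input of length $N$, we can compute in polynomial time a positive integer $k=O(\log N)$ and a circuit $\Phi$ with $k^2$ inputs that is satisfiable iff the input is in the language.

Fix a prime $R>2Q\nu$, and let $V=\mathbb F_R^k\times\mathbb F_R^k$. This space has polynomial size. For $W\subseteq V$, define a Boolean $k\times k$ matrix $z(W)$ by
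$$z(W)_{ij}=1\iff(e_i,y)\in W\text{ for some }y\text{ with }y_j=1,$$
where $e_i$ is the $i$-th standard basis vector. Every Boolean matrix $z$ arises in this way from a subspace, namely $\{(x,xz)\mid x\in\mathbb F_R^k\}$.

Build a circuit $\Psi$ that reads the characteristic vector of $W$ and outputs $\neg\Phi(z(W))$. By De Morgan's laws, we may assume that its gates are input literals and binary conjunctions and disjunctions. Let $b$ be the number of gates.

**The population.** There is one unit of each unit sort. There is also an individual $(x,y,j,c)$ of the $j$-th ordinary sort for all $x,y\in V$, $1\le j\le t$ and $1\le c\le b$. Its *position* is $x+y$. All these sorts are asserted. We also assert

- $\mathsf{link}$-edges between all individuals, in both directions;
- $\mathsf{eq}$-edges between all individuals with the same position, in both directions;
- $r$-edges from $(x,y,j,c)$ to all individuals at position $x$, and $s$-edges to all individuals at position $y$.

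Identify the gates of $\Psi$ with distinct individuals. A positive literal for $v\in V$ gets a $\mathsf{pos}$-edge to an individual at position $v$, and a negative literal gets a $\mathsf{neg}$-edge. A conjunction gets a $\mathsf{left}$-edge to its first argument and a $\mathsf{right}$-edge to its second. A disjunction gets edges of both kinds to both arguments. We assert $O$ for the output gate.

For $W\subseteq V$, let $\widehat W$ be the set of individuals with position in $W$. By the $\mathsf{eq}$-edges, every closed set without units has this form. By the $r$- and $s$-edges, $\widehat W$ is closed iff $W+W\subseteq W$. Since $R$ is prime, this means that $W$ is empty or a subspace.

**From assignments to models.** Suppose that $\Phi$ is satisfiable. Choose a subspace $W$ with $\Phi(z(W))=1$. Give all individuals mode $M_0$ and the blank colour. Interpret the names in $\Sigma$ as asserted, every $X_i$ as $\widehat W$, and $Y$ as the set of gates that evaluate to 1 on $W$. The output gate is not in $Y$, so $\mathcal T$ holds. The conditionals hold because nothing is counted.

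**From models to assignments.** Take a plain model. Then $X_i=\widehat{W_i}$ for a chain of sets $W_i$, each empty or a subspace. We claim that its units and gaps form a $Q$-skewed configuration.

Every position carries $w=|V|tb$ individuals, equally many of each ordinary sort. Hence the sorts are equally frequent within each gap. If some gap is non-empty, let $G=\widehat{W'}\setminus\widehat W$ be the last such gap. All other gaps lie in $\widehat W$. Since $W\subsetneq W'$, we have $|W'|\ge R|W|$, and so
$$|G|\ge(R-1)w|W|\ge2Qw|W|,\qquad|G|\ge w\ge R>2Q\nu.$$
Thus $|G|\ge Q(w|W|+\nu)$, which proves the claim.

All individuals have the same mode. If it were not $M_0$, then (T3) and $\mathcal C$ would show that the test accepts a $Q$-skewed configuration. So the mode is $M_0$, and the output gate is not in $Y$. By induction along the circuit, $Y$ contains every gate that evaluates to 1 on $W_1$. Hence $\Psi(W_1)=0$, and $z(W_1)$ satisfies $\Phi$. ∎

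We can now prove the main result.

**Theorem 11.** *For every finite list of intervals in $[0,1]$ with rational endpoints and at least two proper bounds, there is a Statistical $\mathcal{ALC}$ KB with exactly this list of intervals whose consistency problem over known populations is $\beta_2\mathrm P$-complete. No restriction on the data signature is needed.*

*Proof.* If some interval has two proper bounds, use form (I). Otherwise two intervals have one proper bound each. Since $(\neg A\mid B)[0,u]$ is equivalent to $(A\mid B)[1-u,1]$, they can express form (II). Attach all other intervals to the vacuous conditional $(\top\mid\neg\top)$. Lemmas 9 and 10 give the result for the signature $\Sigma$.

To admit all assertions, we adapt the hiding technique of Lutz and Wolter [16]. Replace each concept name $N\notin\Sigma$ throughout the KB by $\exists h_N.\neg Z$, with fresh roles $h_N$ and a fresh concept name $Z$. We show that a population is consistent with the new KB iff its $\Sigma$-part is consistent with the old one.

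From a model of the new KB, we get a model of the old one by interpreting $N$ as $\exists h_N.\neg Z$. Conversely, take a model of the old KB and the $\Sigma$-part. Add a disjoint, unnamed copy of it, which preserves the TBox and all counts. Choose an unnamed element $d$, and let $Z$ contain every element except $d$. Let $h_N$ consist of its asserted edges and an edge from each element of $N$ to $d$. Asserted edges end in $Z$, so $\exists h_N.\neg Z$ has the same extension as $N$. All assertions about the fresh names hold, and the replaced names no longer occur in the KB. ∎

Theorems 5 and 11 cover every list of intervals.

**Corollary 12.** *Assume (H), and fix a list of intervals. The following are equivalent.*

1. *For every KB with this list of intervals, consistency over known populations is in P or NP-complete under Turing reductions.*
2. *The list has at most one proper bound.*

Applying Lemma 4 to the KB for $[\frac12,\frac12]$ gives a statement purely about constraint satisfaction.

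**Corollary 13.** *There is a finite relational structure $\mathcal H$ with disjoint subsets $H^+,H^-$ for which the following problem is $\beta_2\mathrm P$-complete: does a given structure have a homomorphism to $\mathcal H$ that maps equally many elements to $H^+$ and to $H^-$?*

## 6 Reasoning with Open Minded KBs

Following [18], a KB is *open minded* if all its concepts are in $\mathcal{EL}$ and all its upper bounds are 1. Such a KB is consistent with every population, so we consider entailment. A concept $F$ is *1-necessary* for a population if every model satisfies $(F\mid\top)[1,1]$.

Let $\mathcal K$ and $\Sigma$ be as in Lemmas 8–10, for the conditional $(A_1\mid B_1)[\frac12,\frac12]$. We build an open minded KB $\mathcal K'$ in which a fresh name $F$ plays the role of $\bot$.

Rewrite the TBox as a set of GCIs $C\sqsubseteq\bot$, where $C$ is a conjunction of literals and existential restrictions with literal fillers. Replace each literal $\neg N$ by a fresh name $\overline N$, and replace $\bot$ by $F$. Add
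$$N\sqcap\overline N\sqsubseteq F,\qquad S\sqcap S'\sqsubseteq F,\qquad\exists\rho.F\sqsubseteq F$$
for all concept names $N$ of $\mathcal K$, distinct sorts $S,S'$ and roles $\rho$.

We must also force every individual into $N$ or $\overline N$. As in [3,18], we use the fact that two disjoint concepts, each covering at least half of the population, are complements. Since $N$ need not cover exactly half, we add a layer of coding.

Let $\mathcal K$ have $d$ concept names, and call a truth assignment $\lambda\in\{0,1\}^d$ to them a *label*. A *code* is a vector $x\in\{0,1\}\times\{0,1\}^d\times\{0,1\}^d$. Its label is given by $f(0,y,z)=y$ and $f(1,y,z)=z$. Any two labels $\lambda,\lambda'$ have bitwise complementary codes, namely $(0,\lambda,\overline{\lambda'})$ and $(1,\overline\lambda,\lambda')$.

Introduce names $P_i^0,P_i^1$ for $1\le i\le2d+1$. For all $i$ and all codes $x$, add
$$P_i^0\sqcap P_i^1\sqsubseteq F,\qquad P_1^{x_1}\sqcap\dots\sqcap P_{2d+1}^{x_{2d+1}}\sqsubseteq C_{f(x)},$$
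where $C_\lambda$ is the conjunction of the names $N$ or $\overline N$ selected by $\lambda$. The conditionals of $\mathcal K'$ are
$$(P_i^0\mid\top)[\tfrac12,1],\quad(P_i^1\mid\top)[\tfrac12,1],\quad(A_1\mid B_1)[\tfrac12,1],\quad(\overline{A_1}\mid B_1)[\tfrac12,1].$$

**Lemma 14.** *A population over $\Sigma$ has a model of $\mathcal K'$ with $[F]=0$ iff $n$ is even and the population is consistent with $\mathcal K$.*

*Proof.* For both KBs, it suffices to consider plain models. If $[F]=0$, then $P_i^0$ and $P_i^1$ partition $\Delta$ into halves. Thus $n$ is even and every individual has a code. It follows that $\overline N$ is the complement of $N$ for every name $N$ of $\mathcal K$. The TBox of $\mathcal K$ therefore holds, and the last two conditionals give $(A_1\mid B_1)[\frac12,\frac12]$.

Conversely, take a plain model of $\mathcal K$ with $n$ even. Pair off the individuals, and give each pair complementary codes for its two labels. Interpret $\overline N$ as the complement of $N$, and $F$ as empty. This is a model of $\mathcal K'$. ∎

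**Theorem 15.** *For the open minded KB $\mathcal K'$, deciding whether $F$ fails to be 1-necessary for a given population over $\Sigma$ is $\beta_2\mathrm P$-complete. So is consistency of such populations with the Statistical $\mathcal{EL}$ KB obtained by adding $(F\mid\top)[0,0]$ to $\mathcal K'$.*

*Proof.* Consider the directed graph of all asserted role edges. If it is strongly connected, then every model puts either all or none of the individuals in $F$. By Lemma 14, $F$ then fails to be 1-necessary iff $n$ is even and the population is consistent with $\mathcal K$.

Suppose that the graph is not strongly connected. Call a strongly connected component a *sink* if no edge leaves it. If every sink contains an individual with two asserted sorts, then every individual can reach an element of $F$, and $F$ is 1-necessary.

Otherwise choose a sink $D$ without such an individual. Note that $D\ne\Delta$. We construct a plain model with $F=\Delta\setminus D$. Put each individual outside $D$ into every concept name. On $D$, choose sorts that agree with the assertions, use mode $M_1$, make all $X_i$ false, and make $Y$ and $O$ true. Make the ordinary elements blank, and divide the units as evenly as possible into positive and negative ones. Interpret each $\overline N$ on $D$ as the complement of $N$. Pair off $D$, with at most one individual left over, and assign codes for these labels that are complementary within each pair.

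The GCIs hold outside $D$ because their right-hand sides are conjunctions of names. They hold on $D$ because no edge leaves $D$ and the labels satisfy (T1)–(T4). Each conditional $(C\mid E)[\frac12,1]$ requires $2[C\sqcap E]-[E]\ge0$. The set $D$ contributes at least $-1$ to this quantity, and every other individual contributes 1. So this is a model, and $F$ is not 1-necessary.

Graphs that are not strongly connected can therefore be handled in polynomial time. By Lemmas 9 and 14, both problems are in $\beta_2\mathrm P$.

For hardness, consider the populations of Lemma 10. Here $\nu=1$ and $t=2$, so their size is odd. Add one individual with an asserted ordinary sort, $\mathsf{link}$-edges to and from all others, and an $\mathsf{eq}$-edge from the unit to it. By (T2), the new individual belongs to no $X_i$. It is thus blank in every mode and does not affect consistency with $\mathcal K$. The resulting population is strongly connected and has even size, so Lemma 14 gives both reductions. ∎

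## 7 Related Work

Baader and Ecke [2] and Bednarczyk [3] settled the complexity of satisfiability when the statistical KB is the input. Baader, Bednarczyk and Rudolph [1] study query answering under more general constraints that count the whole domain.

Theorem 15 concerns known populations and is independent of the polynomial-time claim for $m$-necessity without data in [18]. We note that the completion rules given there miss some consequences. The conditionals $(A_i\mid\top)[\frac12,1]$ for $i=1,2,3$ and the GCIs $A_i\sqcap A_j\sqsubseteq B$ for $i<j$ imply $\frac32n\le\sum_i[A_i]\le n+2[B]$. Hence $B$ covers at least a quarter of the domain, whereas the rules derive only the bound 0.

The classification of individual ontologies through CSPs is developed in [4,16]. Unless $\mathrm P=\mathrm{NP}$, the dichotomy is known to fail with functional roles [16] and with closed predicates that include roles [15]. Those results need a weaker assumption than (H), but use features that restrict the role edges of the data. We add only two linear inequalities on the sizes of concepts.

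Our semantics is close to the fixed-domain semantics of [10], which permits no unnamed elements. Since plain models suffice, Lemmas 9 and 10 and Theorem 15 also hold under that semantics. Theorem 5 and the removal of the data signature do use unnamed elements.

For CSPs whose global cardinality constraints are part of the input, a dichotomy was proved in the Boolean case by Creignou, Schnoor and Schnoor [8], and in general by Bulatov and Marx [7]. Corollary 13 shows that, under (H), it fails when the constraint is one fixed equation. The difference matters because an input that could prescribe cardinalities could switch off our test modes.

The closest precedent is the work of Brakensiek, Gopi and Guruswami [5] on global modular constraints. For Horn formulas with a constraint modulo 6, they derive a superpolynomial lower bound from the Exponential Time Hypothesis and conjecture an upper bound of $\exp(n^{o(1)})$. Their algorithm, like Lemma 9, searches through closures of small sets. The use of geometric growth to obtain logarithmic generating sets is familiar from group and quasigroup isomorphism [17]. Our contribution to this line is Lemma 8, where fixed proportions guarantee such generating sets for every consistent input.

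## 8 Conclusions

We have determined how many proper bounds the dichotomy for $\mathcal{ALC}$ tolerates over known populations. One bound always preserves it. Any two allow a $\beta_2\mathrm P$-complete consistency problem, which is NP-intermediate under (H). With a fixed data signature, the same complexity occurs for non-entailment from an open minded $\mathcal{EL}$ KB.

We do not know whether $\mathrm P\ne\mathrm{NP}$ alone rules out a dichotomy. Our construction also relies on conditions $B$ that may be small or empty. It remains open whether a dichotomy holds when every conditional has the form $(C\mid\top)[\ell,u]$.
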